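# Low Rank Matrix Recovery Is Hard Even without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that noiseless rank-one matrix sensing is NP-hard, under randomized reductions, even when the factorized objective is promised to have no spurious local minima. Under cryptographic assumptions it remains hard when the objective has exactly three critical points: the two global minima and one saddle with constant negative curvature. Both results hold for measurements with restricted condition number $O(n^\alpha)$, for any fixed $\alpha>0$.

## 1 Introduction

In rank-one matrix sensing we are given a linear operator $\mathcal A$ on symmetric $n\times n$ matrices and measurements $y=\mathcal A(X^*)$ of an unknown matrix $X^*=zz^\top$. The usual approach is local search on

$$f(u)=\|\mathcal A(uu^\top)-y\|^2,\qquad u\in\mathbb R^n. \tag{1}$$

Bhojanapalli, Neyshabur and Srebro [6] proved two facts about this objective and its higher-rank version, assuming a small restricted isometry constant. Every local minimum is global. Every other critical point has a Hessian eigenvalue at most $-\frac45\sigma$, where $\sigma$ is the least nonzero singular value of $X^*$. They used these facts to obtain polynomial time convergence of noisy gradient descent. Statements of this form have become a standard explanation of why a non-convex problem is tractable.

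It is natural to ask whether the isometry assumption can be weakened as long as the two facts remain true. In their discussion of its necessity [6, Section 5], the authors take the NP-hardness of (1) as evidence that spurious local minima exist. They mention another scenario, which they consider unlikely: there might be no spurious local minima, while finding any local minimum takes very long. They then give an instance with a spurious minimum. This leaves open whether such minima are what makes the problem hard.

In this paper we show that the second scenario occurs on an NP-hard family of instances. We also show, under cryptographic assumptions, that recovery stays hard when *both* conclusions of [6] hold and the origin is the only saddle. The lower bounds apply to all algorithms, with full access to $\mathcal A$ and $y$. The instances are noiseless and $X^*$ is stably identifiable.

**Related Work.** For rank one, an isometry constant below $1/2$ excludes spurious local minima, and this threshold is sharp [24, 25]. These lower bounds exhibit a spurious point, so they do not address instances that have none. Yalcin et al. [23] give the converse phenomenon to ours: easy recovery problems with exponentially many spurious minima. Du et al. [10] show that plain gradient descent can be exponentially slow on strict saddle functions, but perturbed gradient descent solves their examples efficiently.

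Testing local minimality is hard [20], and so is finding a local minimum of a quadratic program [3]. Approximating critical points of general polynomials is also hard, including under promises on their existence and uniqueness [2]. From [3, 20] we take the idea of hiding a solution among the descent directions of a homogeneous quartic. Closest to our message is the recent work of Furman et al. [14], who show that worst-case hardness coexists with a benign landscape in tree tensor networks. Their landscape guarantee concerns minimum-norm local minima, and they show that other local minima can be spurious. Our statements describe every critical point of the unregularized objective (1).

Hubáček and Yogev [18], building on [1, 7], proved cryptographic hardness of continuous local search by embedding a long path in a function given by a circuit. Completeness results are known for first order points of circuits and low degree polynomials [4, 11, 12], and for second order points [19]. We use the path embedding idea. The additional work is to realize it in an unconstrained, well conditioned sensing problem without creating any further critical point. To our knowledge, no hardness result for matrix sensing was known under either of our two promises.

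**Notation.** We write $|\cdot|$ or $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. A *form* is a homogeneous polynomial, and $x_+=\max(x,0)$. The polynomial denoted by "poly" may change from line to line but does not depend on the instance.

## 2 Formulation and Assumptions

We write $\mathcal A(X)_i=\langle A_i,X\rangle$, where the $A_i$ are symmetric rational matrices given in binary. The normalization by the number of measurements used in [6] is absorbed into $\mathcal A$.

**Definition 2.1.** The operator $\mathcal A$ satisfies $(2,\delta)$-RIP if, for all symmetric $X$ of rank at most 2,
$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|_F^2.$$
An instance $y=\mathcal A(zz^\top)$ is *$\alpha$-conditioned* if $\mathcal A$ satisfies $(2,1-n^{-\alpha})$-RIP, its squared operator norm is at most $3/2$, and $1\le|z|^2\le2$.

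**Definition 2.2.** An *$\alpha$-reduction* from a search problem is a deterministic polynomial time map from its instances to $\alpha$-conditioned instances. The solution must be computable in polynomial time from any $X$ with $\|X-X^*\|_F\le n^{-\alpha}$.

We reduce from two promise problems.

*Unique-SAT.* Given a 3-CNF formula with exactly one satisfying assignment, find that assignment. A randomized polynomial time algorithm for this problem implies $\mathrm{NP}=\mathrm{RP}$ [22].

*Sink-of-Verifiable-Line (SVL)* [1, 7]. We are given a string $\sigma_0$, an integer $T$ in binary, and Boolean circuits $\mathsf S$ and $\mathsf V$. Put $\sigma_{i+1}=\mathsf S(\sigma_i)$. It is promised that for $0\le i\le T$ we have $\mathsf V(\sigma,i)=1$ if and only if $\sigma=\sigma_i$. The task is to find $\sigma_T$. If indistinguishability obfuscation and injective one-way functions exist with sub-exponential security, then SVL is hard for polynomial time algorithms on an efficiently samplable distribution [7].

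## 3 Main Results

Our first result concerns the absence of spurious local minima alone.

**Theorem 3.1 (No spurious local minima).** *For every $\alpha>0$ there is an $\alpha$-reduction from Unique-SAT to instances for which $f$ has exactly five critical points, and the only local minima are the global minima $\pm z$.*

Two of the five critical points are saddles with no direction of negative curvature. Our second result removes them.

**Theorem 3.2 (Strict saddle).** *For every $\alpha>0$ there is an $\alpha$-reduction from SVL to instances for which the only critical points of $f$ are $z$, $-z$ and $0$, and*
$$\lambda_{\min}\big[\nabla^2f(0)\big]=-4\le-2\sigma_1(X^*).$$

**Corollary 3.3.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm recovers $X^*$ to error $n^{-\alpha}$ on all $\alpha$-conditioned instances without spurious local minima. Under the assumptions of [7], none does so on all $\alpha$-conditioned instances with the landscape of Theorem 3.2.*

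By RIP, it is equally hard to find any $u$ with $f(u)\le n^{-3\alpha}$. Theorem 3.2 also has content without cryptography, since simple stochastic games and P-matrix linear complementarity reduce to SVL [13].

**Consequence for convergence proofs:** The instances of Theorem 3.2 satisfy the conclusions of Theorems 3.2 and 4.1 of [6]. On a ball of constant radius, their gradient and Hessian are Lipschitz with absolute constants, and RIP gives $\nabla^2f(z)\succeq4n^{-\alpha}I$. These are the properties checked in the convergence argument of [6]. What fails is an inverse polynomial lower bound on the gradient away from the critical points. Such a bound is part of the quantitative strict saddle condition of [15], and it was established for small isometry constants in [16]. Theorem 3.2 shows that it cannot be omitted, whichever algorithm is used.

**RIP Requirement:** Some loss in the isometry constant is unavoidable, since nuclear norm minimization succeeds when $\delta<1/\sqrt2$ [8]. If the source problems need time $2^{N^{\Omega(1)}}$ on inputs of length $N$, further padding in Lemma 4.6 rules out polynomial time already at $\delta=1-(\log n)^{-C}$ for a constant $C$. We do not prove hardness for a constant $\delta<1$.

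## 4 Proof for the Case of No Spurious Local Minima

We encode a formula in a quartic form $F(x,v)\ge0$ that vanishes on a single hidden line. On the slice $x=1$, this form may have many local minima. None of them survives when $x$ is free, because scaling toward the origin lowers $F$. We then add a term that behaves like $-x^5$. It is too weak to resist this scaling except near the hidden line, where it leads to the solution.

### 4.1 Encoding a formula

Let $\varphi$ be a 3-CNF formula in variables $\chi_i\in\{\pm1\}$ with exactly one satisfying assignment. Write $\chi_S=\prod_{i\in S}\chi_i$ and reduce polynomials modulo $\chi_i^2=1$. Let $\mathcal I$ be the family of index sets of size at most 2, and let $d=|\mathcal I|-1$. Let $\xi\in\{\pm1\}^d$ list the values of $\chi_S$ at the satisfying assignment, for nonempty $S\in\mathcal I$.

A symmetric matrix $E$ indexed by $\mathcal I$ defines a linear functional $\mathcal L$ on polynomials of degree at most 4. For each $W$ with $|W|\le4$, fix one pair $S,S'\in\mathcal I$ with symmetric difference $W$, and set $\mathcal L(\chi_W)=E_{S,S'}$. For $W=\emptyset$ use $S=S'=\emptyset$. Let $\mathcal B(E)$ list the following numbers:

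- $E_{S,S'}-\mathcal L(\chi_S\chi_{S'})$, for all $S,S'\in\mathcal I$;
- $\mathcal L(g)$ and $\mathcal L(\chi_ig)$, for every $i$ and every clause, where $g$ is the polynomial of degree at most 3 that equals 1 if the clause is violated and 0 otherwise;
- $\sum_{S\ne\emptyset}E_{S,S}-dE_{\emptyset,\emptyset}$.

The map $\mathcal B$ is linear and vanishes at $(1,\xi)(1,\xi)^\top$. The next lemma is a robust version of the flat extension argument for moment matrices [9]. It allows indefinite matrices, as RIP requires.

**Lemma 4.1.** *There is an absolute constant $c_0>0$ such that every symmetric $E$ of rank at most 2 satisfies*
$$\|\mathcal B(E)\|_\infty+|E_{\emptyset,\emptyset}|\ge c_0\|E\|_\infty.$$

*Proof.* Normalize $\|E\|_\infty=1$, call the left side $\varepsilon$, and suppose that $\varepsilon$ is below a small absolute constant. We will find two satisfying assignments.

Let $m_j=\max_{|W|\le j}|\mathcal L(\chi_W)|$, so that $m_4\ge1-\varepsilon$. A set $W$ of size $j\in\{2,3,4\}$ can be split in two different ways into two disjoint members of $\mathcal I$. Consider the principal submatrix on these four sets. Up to errors $\varepsilon$, each row and column has one entry $\mathcal L(\chi_W)$ and three entries bounded by $m_{j-1}$. The submatrix is singular, so it cannot become strictly diagonally dominant after permuting columns. Hence $m_j\le3m_{j-1}+4\varepsilon$. Since $|\mathcal L(1)|\le\varepsilon$, there is an $i$ for which $\lambda=\mathcal L(\chi_i)$ has $|\lambda|\ge1/30$.

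The principal submatrix on $\emptyset,\{i\}$ is $\left(\begin{smallmatrix}0&\lambda\\ \lambda&0\end{smallmatrix}\right)+O(\varepsilon)$. It is invertible, so its Schur complement in $E$ vanishes. For monomials $p,q$ of degree at most 2, this gives
$$\lambda\mathcal L(pq)=\mathcal L(p)\mathcal L(\chi_iq)+\mathcal L(\chi_ip)\mathcal L(q)+O(\varepsilon).$$
Define $\mathcal L_\pm(p)=\mathcal L((\chi_i\pm1)p)/\lambda$. Applying the identity to the pairs $(\chi_j,q)$ and $(\chi_i\chi_j,q)$ gives
$$\mathcal L_\pm(\chi_jq)=\mathcal L_\pm(\chi_j)\mathcal L_\pm(q)+O(\varepsilon).$$
Also $\mathcal L_\pm(1)=1+O(\varepsilon)$. Taking $q=\chi_j$ shows that $\mathcal L_\pm(\chi_j)$ is within $O(\varepsilon)$ of a sign $\pi_j^\pm$. It follows that $\mathcal L_\pm(p)=p(\pi^\pm)+O(\varepsilon)$ for every monomial $p$ of degree at most 3.

For each clause we have $\mathcal L_\pm(g)=O(\varepsilon)$, so $g(\pi^\pm)=0$. Thus both $\pi^+$ and $\pi^-$ satisfy $\varphi$. They differ because $\pi_i^\pm=\pm1$, a contradiction. ∎

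For $x\in\mathbb R$ and $v\in\mathbb R^d$, put
$$F(x,v)=\big\|\mathcal B\big((x,v)(x,v)^\top\big)\big\|^2,\qquad e=v-x\xi.$$

**Corollary 4.2.** *There is $C_1=\mathrm{poly}(|\varphi|)\ge1$ such that*
$$F\ge|e|^2(x^2+|e|^2)/C_1,\qquad \langle e,\nabla_vF\rangle\ge F-C_1|e|^4. \tag{2}$$
*In particular, with $\gamma=1/(2C_1^2)$,*
$$|e|^2\le\gamma x^2\quad\Longrightarrow\quad\langle e,\nabla_vF\rangle\ge F/2. \tag{3}$$

*Proof.* Apply Lemma 4.1 to $E=pp^\top-qq^\top$, where $p=(x,v)$ and $q=x(1,\xi)$. Here $E_{\emptyset,\emptyset}=0$ and $F=\|\mathcal B(E)\|^2$. Moreover $\|E\|_F^2\ge\frac12|p-q|^2|p+q|^2$, with $p-q=(0,e)$ and $p+q=(2x,2x\xi+e)$. This gives the first inequality.

For the second, write $\mathcal B(E)=B_1+B_2$, with $B_1$ linear and $B_2$ quadratic in $e$. Then
$$\langle e,\nabla_vF\rangle=2F+2\langle B_1+B_2,B_2\rangle\ge F-|B_2|^2.$$
Finally, $|e|^2\le\gamma x^2$ implies $C_1|e|^4\le C_1^2\gamma F=F/2$. ∎

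### 4.2 First order optimality

The weak term is supplied by the form
$$h(t,x,s)=6t^4+50x^4-20sx^2(t+x)+2s^2t^2+s^4.$$
Put $a=t-x$ and $b=s-2x$. At $t=1$ we have $\partial_s^2h\ge4$, and $h$ is minimized over $s$ at the root $s(x)$ of $s^3+s=5x^2(1+x)$. Let $H(x)=h(1,x,s(x))$.

Below, *sum of squares* means a nonnegative rational combination of squares of rational quadratic forms.

**Lemma 4.3.** *We have $s(1)=2$, $H(1)=0$, and $H'(x)=-500x^4+O(|x|^5)$ near $0$. For an absolute integer $C_0\ge1$ and all $x$,*
$$-xH'(x)\le C_0x^4,\qquad \min(1,|x|,|x-1|)^5\le C_0|xH'(x)|. \tag{4}$$
*Moreover, $h-c(a^2+b^2)(a^2+b^2+x^2)$ is a sum of squares for some rational $c>0$.*

The proof is a short calculation, given in Appendix B.

Fix $M=C_0C_1/\gamma^2$. In the variables $u=(t,x,s,v,r,w)$, with $r\in\mathbb R$ and $w\in\mathbb R^{d'}$, define the quartic form
$$G_0(u)=h(t,x,s)+MF(x,v)+(tr-|w|^2)^2+r^4+s^2(r^2+|w|^2).$$
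The variables $r$ and $w$ are needed only in Section 5. For the rest of this section, "poly" refers to $|\varphi|+d'$. Let
$$z_0=(1,1,2,\xi,0,0),\qquad p_0=(1,0,0,0,0,0).$$
Both are critical points of the restriction of $G_0$ to $t=1$.

**Lemma 4.4.** *Restrict $G_0$ to $t=1$. If $|u|\le R$, $R\ge|\varphi|+d'$ and $|\nabla G_0(u)|\le\varepsilon\le1$, then $u$ is within $R^{O(1)}\varepsilon^{\Omega(1)}$ of $z_0$ or $p_0$. The exponents are absolute.*

*Proof.* Call a quantity *small* if it is bounded in absolute value by $R^{O(1)}\varepsilon^{\Omega(1)}$. The expression
$$r\,\partial_rG_0+\tfrac12\langle w,\nabla_wG_0\rangle=2(r-|w|^2)^2+4r^4+s^2(2r^2+|w|^2)$$
is small, so $r$ and $w$ are small. Hence $\partial_sh$ is small, and so is $s-s(x)$. Applying $x\partial_x+\langle v,\nabla_v\rangle$ to $G_0$ now shows that $xH'(x)+4MF$ is small.

The following inequalities hold up to small errors. By (2) and (4),
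$$|e|^4\le C_1F\le C_0C_1x^4/(4M)\le\gamma^2x^4.$$
Thus $|e|^2\le\gamma x^2$, so $C_1|e|^4\le F/2$, and therefore $F/2\le\langle e,\nabla_vF\rangle$.

The last quantity is small. Hence $F$, $e$ and $xH'(x)$ are small. By (4), either $x$ or $x-1$ is small, which gives $p_0$ or $z_0$ respectively. ∎

### 4.3 Constructing the measurements

Let $\omega=(a,b,r,w)$. Then $(\omega,x,v)$ is a linear coordinate system, and $\omega=0$ at $z_0$. Call a quartic form *admissible* if each of its monomials in these coordinates has degree at least 2 in $\omega$.

**Lemma 4.5.** *There is $\kappa=1/\mathrm{poly}$ with the following property. Let $G=G_0+G_1$, where $G_1$ is rational and admissible, and its absolute coefficients sum to at most $\kappa$. In polynomial time we can find a rational operator $\mathcal A_0$, of norm at most poly, such that $G(u)=\|\mathcal A_0(uu^\top)\|^2$, $\mathcal A_0(z_0z_0^\top)=0$, and*
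$$E_{tt}^2+\|\mathcal A_0(E)\|^2\ge\|E\|_F^2/\mathrm{poly}\qquad\text{whenever }\operatorname{rank}E\le2. \tag{5}$$

*Proof.* Consider
$$\mathcal N=|\omega|^4+|\omega|^2(x^2+|v|^2)+F.$$
This is the sum of the squares of the following list of quadratic forms: $\omega_i\omega_j$, $\omega_ix$, $\omega_iv_j$, and the rows of $\mathcal B$.

Call a form $Q$ *dominated* if $CG_0-Q$ is an explicit sum of squares for some $C\le\mathrm{poly}$. Each term of $G_0$ is dominated. By Lemma 4.3, so are $(a^2+b^2)^2$ and $(a^2+b^2)x^2$. We now use repeatedly that $Q_1^2+Q_2^2\pm2Q_1Q_2$ is a square.

- The form $(a^2+b^2)r^2$ is dominated. Since $t=a+(s-b)/2$, so is $t^2r^2$.
- Using $(tr-|w|^2)^2$, we see that $|w|^4$ is dominated, and hence so is $|\omega|^4$.
- Since $x=(s-b)/2$, the form $x^2(r^2+|w|^2)$ is dominated, and hence so is $x^2|\omega|^2$.
- Finally, $|\omega|^2|v|^2=dx^2|\omega|^2+|\omega|^2(|v|^2-dx^2)$ is dominated, because $|v|^2-dx^2$ is a row of $\mathcal B$.

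Thus $G_0-2\kappa\mathcal N$ is a sum of squares for some $\kappa=1/\mathrm{poly}$. Every monomial of $G_1$ is a product of two forms in the list, so $\kappa\mathcal N+G_1$ is also a sum of squares. Hence $G$ equals $\kappa\mathcal N$ plus a sum of squares.

Write each rational weight $i/j=ij/j^2$ as a sum of rational squares, using the binary expansion of $ij$. The resulting quadratic forms are the rows of $\mathcal A_0$. They vanish at $z_0$ because $G(z_0)=0$. For standard Gaussian $u$ we have $\mathbb E(u^\top Au)^2\ge2\|A\|_F^2$, so $\|\mathcal A_0\|^2\le\mathbb E\,G(u)\le\mathrm{poly}$.

To prove (5), write $E$ in the coordinates $(\omega,x,v)$ and let $E'$ be its $(x,v)$ block. Up to a polynomial factor, $\|\mathcal A_0(E)\|$ bounds $\|\mathcal B(E')\|$ and every entry outside $E'$. Since $E_{tt}=E_{aa}+2E_{ax}+E_{xx}$, the left side of (5) also controls $E_{xx}$. Lemma 4.1 then bounds $E'$. ∎

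**Lemma 4.6.** *From $G$ as in Lemma 4.5, we can compute in polynomial time an $\alpha$-conditioned instance with the following properties.*

1. *The vector $\xi$ can be read from any $X$ with $\|X-X^*\|_F\le n^{-\alpha}$.*
2. *The origin is a critical point of $f$, and $\lambda_{\min}[\nabla^2f(0)]=-4$.*
3. *The other critical points of $f$ form one pair $\pm u$ for each critical point of $G|_{t=1}$, with $z_0$ giving $\pm z$. A pair can consist of local minima only if it comes from a local minimum.*

*Proof.* Let $\rho=1/\lceil\sqrt{d+5}\,\rceil$. Write $u=(t,u')$ and set
$$f(t,u')=(t^2-1)^2+\theta\,G(t,u'/\rho).$$
Choose a rational square $\theta=1/\mathrm{poly}\le1$ so that the operator representing the second term has squared norm at most $1/2$. This is a noiseless instance with $z=(1,\rho,2\rho,\rho\xi,0,0)$, so $1\le|z|^2\le2$. Its operator has squared norm at most $3/2$. By (5), its lower isometry bound is $1/\mathrm{poly}$. The first row of $X^*$ contains $\rho\xi$, and the quadratic part of $f$ is $-2t^2$.

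If $t=0$ and $u'\ne0$, then $\langle u,\nabla f\rangle=4\theta G(0,u'/\rho)>0$ by (5). If $t\ne0$, use the coordinates $t$ and $\hat u=u'/(\rho t)$, in which
$$f=(t^2-1)^2+\theta t^4G(1,\hat u).$$
A point is critical exactly when $\hat u$ is critical for $G(1,\cdot)$ and $t^2=1/(1+\theta G(1,\hat u))$. Holding $t$ fixed proves the claim about local minima.

Finally, append variables $u''$ and measure all the new matrix entries isometrically, with target zero. This adds $2|u|^2|u''|^2+|u''|^4$ to $f$, which forces $u''=0$ at critical points. The isometry bounds are preserved. Take the total dimension $n=\mathrm{poly}$ so large that $n^{-\alpha}$ is below $\rho$, $1/2$ and the lower isometry bound. ∎

*Proof of Theorem 3.1.* Take $d'=1$ and $G_1=0$. By Lemma 4.4 with $\varepsilon=0$, the only critical points on $t=1$ are $z_0$ and $p_0$. Along the curve $(1,x,s(x),x\xi,0,0)$ through $p_0$, we have $G_0=H(x)=6-100x^5+O(x^6)$. So $p_0$ is not a local minimum. Apply Lemma 4.6. ∎

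## 5 Proof for the Strict Saddle Case

Given an SVL instance, let $\varphi$ express $\mathsf V(\sigma,T)=1$, with one extra variable for each gate. Then $\varphi$ has exactly one satisfying assignment. The vector $\xi$ contains $\sigma_T$ and is computed from it by a known circuit.

We want to remove the critical point $p_0$ by a small perturbation. Simply pushing $x$ upward could revive the local minima of $F(1,\cdot)$. We therefore also pull $v$ toward $x\xi$. The reduction does not know $\xi$, but it can write down a polynomial whose approximate critical points all reveal it.

**Lemma 5.1 (Guide polynomial).** *Given the SVL instance and a rational $\varepsilon_1>0$, we can compute in polynomial time a polynomial $P$ on $\mathbb R^{d'}$ of degree at most 4 with $P(0)=0$, a linear map $\Lambda:\mathbb R^{d'}\to\mathbb R^d$, and numbers $R,\varepsilon_2>0$, all rational, such that:*

1. *if $|\nabla P(w)+\lambda w|\le1$ for some $\lambda\ge0$, then $|w|\le R$;*
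2. *if $|\nabla P(w)|\le\varepsilon_2$, then $|\Lambda w-\xi|\le\varepsilon_1$.*

The proof is in Appendix A.

### 5.1 The perturbation

Since $F(0,v)\ge|v|^4$, there are $C_2\ge\sqrt d+2$ and $C_3\ge1$, polynomial in $|\varphi|$, such that
$$\langle v,\nabla_vF\rangle>0\ \text{ if }|v|>C_2|x|,\qquad M|\nabla_vF|\le C_3|x|^3\ \text{ if }|v|\le C_2|x|. \tag{6}$$
Set
$$c_1=\frac{\gamma}{2C_3},\qquad c_2=\frac{\gamma c_1^3}{C_1},\qquad \varepsilon_1=\frac{c_2}{32},$$
and apply Lemma 5.1.

The last parameter is a small $\eta>0$. In this section, $O(\cdot)$ hides factors $2^{\mathrm{poly}}$ that do not depend on $\eta$, where poly refers to the input length. We write $o(1)$ for $O(\eta^c)$ with an absolute $c>0$. All the smallness requirements below are therefore met by some $\eta=2^{-\mathrm{poly}}$.

Put $\nu=\eta^3$ and $\hat w=w/\eta$. On $t=1$, where $a=1-x$, define
$$G_1=\eta^5\big(P(\hat w)-x^3\langle\nabla P(0),\hat w\rangle\big)+\nu^2|av-x\Lambda\hat w|^2+c_2\int_x^1(1-\tau)(\nu^3+\nu\tau^2)\,d\tau.$$
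The three terms are the guide, the pull on $v$, and the push on $x$.

This polynomial has degree at most 4, and we homogenize it to a quartic form. That form is admissible:

- The linear part of $P$ is multiplied by $t^3-x^3$, which is divisible by $a$. The other terms of $P$ have degree at least 2 in $w$.
- The pull is a sum of squares of forms that are linear in $(a,w)$.
- The push has a double root at $x=1$, so it is divisible by $a^2$.

All coefficients are $O(\eta)$. Hence Lemmas 4.5 and 4.6 apply to $G=G_0+G_1$.

### 5.2 First order optimality

**Lemma 5.2.** *The only critical point of $G|_{t=1}$ is $z_0$.*

*Proof.* Let $u$ be a critical point.

*Step 1: localization.* By (5), the quartic part of $G(1,u')$ is at least $|u'|^4/\mathrm{poly}$. Taking the radial derivative gives $|u|=O(1)$. Thus $|\nabla G_0(u)|=O(\eta)$, and Lemma 4.4 places $u$ within $o(1)$ of $z_0$ or $p_0$.

In the first case let $\Delta=u-z_0$. Applying (5) to $uu^\top-z_0z_0^\top$ gives $G(u)\ge|\Delta|^2/\mathrm{poly}$. As in Corollary 4.2,
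$$0=\langle\Delta,\nabla G\rangle\ge G(u)-O(|\Delta|^4),$$
so $\Delta=0$. It remains to exclude the case in which $x,s,v,r,w$ are all $o(1)$.

*Step 2: the guide.* The equation for $r$ is $|w|^2=r(1+2r^2+s^2)$, so $0\le r\le|w|^2$. Using this, the equation for $w$ becomes
$$\nabla P(\hat w)+\lambda\hat w=x^3\nabla P(0)+2\eta x\Lambda^\top(av-x\Lambda\hat w),\qquad \lambda=\eta^{-3}(8r^3+4s^2r+2s^2)\ge0.$$
The right side is $o(1)$, because $\eta\hat w=w=o(1)$. Lemma 5.1(1) gives $\hat w=O(1)$. Hence $w=O(\eta)$ and $r=O(\eta^2)$.

The equation for $s$ is $s^3+\big(1+\frac12(r^2+|w|^2)\big)s=5x^2(1+x)$. So $s=O(x^2)$ and $s-s(x)=O(\eta^2x^2)$. Therefore
$$\partial_xh=H'(x)+O(\eta^2|x|^3),\qquad \lambda=O(\eta^3+\eta^{-3}x^4). \tag{7}$$
Let $\zeta=\Lambda\hat w/a=O(1)$. If $|x|\le\eta^2$, then $\lambda=o(1)$ and so $\nabla P(\hat w)=o(1)$. By Lemma 5.1(2),
$$|x|\le\eta^2\quad\Longrightarrow\quad|\zeta-\xi|\le2\varepsilon_1. \tag{8}$$

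*Step 3: the radial equation.* Write $Q=\nu^2a^2|v-x\zeta|^2$ for the pull. The equation for $v$ is
$$M\nabla_vF+2\nu^2a^2(v-x\zeta)=0. \tag{9}$$
Taking its inner product with $v$ and using (6) gives
$$|v|\le\max(C_2,|\zeta|)\,|x|. \tag{10}$$
If $x=0$, then $v=0$ and $\partial_xG=-c_2\nu^3\ne0$. So $x\ne0$.

Apply $x\partial_x+\langle v,\nabla_v\rangle$ to $G$. The pull contributes $2Q-2\nu^2ax\langle v-x\zeta,v\rangle=2Q+O(\nu^2|x|^3)$, and the guide contributes $O(\eta^5|x|^3)$. With (7) we obtain
$$4MF+2Q=x\Big[-H'(x)+c_2(1-x)(\nu^3+\nu x^2)+O(\eta^2|x|^3+\eta^5x^2)\Big].$$
We have $\eta^2|x|^3\le\eta^{1/2}(x^4+\nu x^2)$ and $\eta^5x^2=\eta^2\nu x^2$. So Lemma 4.3 gives
$$4MF+2Q=(1+o(1))\,x\,\big(500x^4+c_2\nu^3+c_2\nu x^2\big). \tag{11}$$
The left side is nonnegative, so $x>0$.

*Step 4: $|e|^2\le\gamma x^2$.* If $x\ge c_1\nu$, then (11) gives
$$4MF\le\big(2c_2/c_1^3+o(1)\big)x^4\le4\gamma x^4/C_1,$$
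and the claim follows from (2).

If $x<c_1\nu$, then (8) applies, and (10) gives $|v|\le C_2x$. By (6) and (9),
$$|v-x\zeta|\le C_3x^3/\nu^2\le\gamma x/2.$$
Hence $|e|\le(\gamma/2+2\varepsilon_1)x\le\gamma x$, which suffices since $\gamma\le1$.

*Step 5: the contradiction.* Take the inner product of (9) with $e=(v-x\zeta)+x(\zeta-\xi)$. By (3) and Step 4,
$$0\ge MF/2+Q-\nu^2a^2x^2|\zeta-\xi|^2.$$
Thus
$$4MF+2Q\le8\nu^2x^2|\zeta-\xi|^2. \tag{12}$$
If $x\le\eta^2$, then by (8) the right side of (12) is at most $c_2\nu^2x^2$. But the right side of (11) is at least $(2-o(1))c_2\nu^2x^2$.

If $x>\eta^2$, the right side of (12) is $O(\nu^2x^2)=O(\eta\nu x^3)$. But the right side of (11) is at least $(1-o(1))c_2\nu x^3$. Both cases are impossible. ∎

*Proof of Theorem 3.2.* The form $G$ is computable in polynomial time. Combine Lemmas 5.2 and 4.6. ∎

## 6 Necessity of Degenerate Saddles

One may ask whether Theorem 3.2 can be strengthened to NP-hardness. For reductions of the usual form, this would have a surprising consequence. Recall that $\exists\mathbb R$ is the class of problems reducible to real solvability of polynomial equations and inequalities.

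**Proposition 6.1.** *Suppose a polynomial time map sends each 3-CNF formula $\varphi$ to an objective (1) that attains its minimum. Suppose this minimum is positive when $\varphi$ is unsatisfiable. Suppose also that when $\varphi$ is uniquely satisfiable, every point with $\nabla f=0$ and $\nabla^2f\succeq0$ has $f=0$. Then $\mathrm{coNP}\subseteq\exists\mathbb R/\mathrm{poly}$.*

*Proof.* Repeat the isolation procedure of [22] and fix its random bits as advice. This maps $\varphi$ to polynomially many formulas. All are unsatisfiable if $\varphi$ is, and otherwise at least one is uniquely satisfiable. So $\varphi$ is unsatisfiable exactly when each of the corresponding objectives admits $u$ and $W$ with $\nabla f(u)=0$, $\nabla^2f(u)=WW^\top$ and $f(u)>0$. ∎

## 7 Conclusion

The worst-case hardness of matrix sensing does not depend on spurious local minima. Under cryptographic assumptions, it does not depend on degenerate saddles either. A small isometry constant provides more than a description of the critical points: it also keeps the gradient large away from them, and an efficient recovery guarantee cannot rest on that description alone. It remains open whether our theorems hold with a constant $\delta<1$, and whether Theorem 3.2 can be based on an assumption weaker than the hardness of SVL.

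## A Proof of Lemma 5.1

We first build a function on $\mathbb R^3$ with one long valley that ends at $\sigma_T$. We then approximate it by a network of rational gates and enforce the gates by quartic penalties. Apart from the objects in the statement of the lemma, notation in this appendix is local. Here "poly" refers to the input length, including that of $\varepsilon_1$.

### A.1 A reversible line

The following is Bennett's pebbling argument [5], as used in [1, 7, 18].

**Lemma A.1.** *There are a known integer $5\le L\le2^{\mathrm{poly}}$ and integers $0\le Y_i\le2^{\mathrm{poly}}$, $i\in\mathbb Z$, such that $Y_i=0$ for $i\le2$ and $Y_i=\sigma_T$ (read as an integer) for $i\ge L-2$. Given $(i,Y)$, we can decide in polynomial time whether $Y=Y_i$, and if so compute $Y_{i-1}$ and $Y_{i+1}$.*

*Proof.* Put $\sigma_j=\sigma_T$ for $j>T$, and take the least $k\ge1$ with $2^k\ge T$. Position 0 always holds a pebble. A move adds or removes a pebble at $j+1$ while $j$ holds one. Let $\Pi_0(j)$ be this move, and let $\Pi_l(j)$ run
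$$\Pi_{l-1}(j),\quad \Pi_{l-1}(j+2^{l-1}),\quad \Pi_{l-1}(j).$$
Suppose $j$ is pebbled and no position strictly between $j$ and $j+2^l$ is. By induction, $\Pi_l(j)$ is legal and its net effect is to toggle $j+2^l$.

Hence after $i$ moves of $\Pi_k(0)$, at most $2k$ positive positions are pebbled, and they can be computed from the ternary digits of $i$. Let $Y_{i+2}$ be the concatenation of the strings $\sigma_j$ at these positions. Put $L=3^k+4$ and extend the sequence constantly at both ends. The circuit $\mathsf V$ checks a claimed $Y_i$, and $\mathsf S$ performs a move in either direction. ∎

### A.2 A valley in three dimensions

Let
$$\psi(x)=2\big(x_+^2-2(x-\tfrac12)_+^2+(x-1)_+^2\big).$$
This is a nondecreasing $C^1$ function, equal to 0 for $x\le0$ and to 1 for $x\ge1$.

Define a $C^1$ curve $\Gamma=(\Gamma_0,\Gamma_1)$ as follows. For $\tau\in[i,i+1]$, coordinate $i\bmod2$ equals $Y_i$, and the other coordinate equals
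$$Y_{i-1}+(Y_{i+1}-Y_{i-1})\,\psi(3(\tau-i)-1).$$
The same formulas remain valid on $[i-\frac13,i+\frac43]$. We have $\Gamma=0$ for $\tau\le2$ and $\Gamma=(\sigma_T,\sigma_T)$ for $\tau\ge L-1$. Fix a bound $1\le R_1\le2^{\mathrm{poly}}$ on $|\Gamma|$ and $|\Gamma'|$, and let $\mu=1/(100LR_1^2)$.

For $p=(\tau,q)\in\mathbb R\times\mathbb R^2$, define
$$D(\tau)=2L(\tau+2)\,\psi(\tau+2)\,\psi(L+2-\tau),\qquad \beta=\big(1-25|q-\Gamma(\tau)|^2\big)_+^2,$$
$$\Psi(p)=D(\tau)\beta,\qquad \Phi(p)=\tau^2+\mu|q|^2-\Psi(p).$$

**Lemma A.2.** *If $|\nabla\Phi(p)|\le\mu/10$, then $|q_0-\sigma_T|\le1/5$.*

*Proof.* With $e=q-\Gamma(\tau)$ we have
$$\nabla_q\Phi=2\mu q+100D\sqrt\beta\,e. \tag{13}$$
If $\beta=0$, this gives $|q|\le1/20$. If $\beta>0$, then $|e|<1/5$. In both cases $|q|\le2R_1$.

The derivative of $\Phi$ along $(1,\Gamma')$ is $2\tau+2\mu\langle q,\Gamma'\rangle-D'\beta$. Hence
$$|2\tau-D'\beta|\le6\mu R_1^2\le1/4.$$
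This excludes $\tau\le-1$, where $D'\ge0$. It also excludes $\tau\ge L+1$, where $D'\le2L$. In between, $D'=2L$ and $D\ge2L$, so $|\tau-L\beta|\le1/8$.

Suppose $\beta<1/L$. Then $\tau<2$, so $e=q$, and (13) gives $|q|\le1/20$. This forces $\beta\ge(15/16)^2$, a contradiction.

So $\beta\ge1/L$, and (13) gives $|e|\le\mu R_1$. Then $1-\beta\le50|e|^2\le1/(8L)$, and so $|\tau-L|\le1/4$. There $\Gamma=(\sigma_T,\sigma_T)$. ∎

### A.3 An exact circuit

Consider circuits with rational affine gates and gates $x\mapsto x_+^2$. They can compute $\psi$, squares and products. Call such a circuit *tame* if it has polynomial description length and, on input $p$, all its gate values are bounded by $2^{\mathrm{poly}}(1+|p|)^{O(1)}$.

**Lemma A.3.** *We can construct tame circuits for $\Psi$ and for a map $\Xi:\mathbb R^3\to\mathbb R^d$ that equals $\xi$ whenever $|q_0-\sigma_T|\le1/5$.*

*Proof.* To round a real number $x$ to $k$ binary digits, start with $x_k=x+\frac12$. For $j=k-1,\dots,0$, set
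$$b_j=\psi\big(10(x_{j+1}-2^j)+\tfrac12\big),\qquad x_j=x_{j+1}-2^jb_j.$$
Output the digits $\psi(3b_j-1)$ and the flag $\prod_j\psi\big(9(2b_j-1)^2-1\big)$. All outputs lie in $[0,1]$, and the following hold.

- If $x$ is within $2/5$ of an integer in $[0,2^k)$, the digits are those of that integer and the flag is 1.
- For any $x$, if the flag is nonzero then all digits are exactly 0 or 1.

Simulate Boolean gates by $1-b$ and $bb'$, which preserve $[0,1]$. Rounding $q_0$ and applying the circuit for $\sigma_T\mapsto\xi$ gives $\Xi$.

For $\Psi$, use the partition of unity
$$\pi_i(\tau)=\psi\big(2(\tau-i)+\tfrac12\big)-\psi\big(2(\tau-i-1)+\tfrac12\big),$$
where $\pi_i$ is supported on $[i-\frac14,i+\frac54]$. Let $\Psi_{i,Y}=\pi_i\Psi$ if $Y=Y_i$, and $\Psi_{i,Y}=0$ otherwise. By Lemma A.1 and the formula for $\Gamma$, one circuit computes $\Psi_{i,Y}(p)$ from $p$ and the digits describing $(i,Y)$. If $\Psi_{i,Y}(p)\ne0$, then
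$$-3\le i\le L+2,\qquad|\tau-i-\tfrac12|\le\tfrac34,\qquad|q_{i\bmod2}-Y|\le\tfrac15. \tag{14}$$

To handle even $i$, round $(\tau-\frac12)/2+2$ to obtain $i/2+2$, and round $q_0$ to obtain $Y$. Run the circuit for $\Psi_{i,Y}(p)$ and multiply by both flags.

If some $\Psi_{i,Y}(p)$ with $i$ even is nonzero, then by (14) the rounding finds this pair, with both flags equal to 1. Otherwise either a flag vanishes, or the digits describe a pair with $\Psi_{i,Y}(p)=0$. So the product equals $\sum_{i\text{ even}}\pi_i\Psi$ at every $p$. Odd $i$ are handled in the same way, using $\tau+1$ and $q_1$.

The circuits are tame. Digits, flags and Boolean values lie in $[0,1]$, and every other value is obtained from these and $p$ by affine maps and a bounded number of successive squarings. ∎

### A.4 A rational network

A *network* on $p\in\mathbb R^3$ has complex gates
$$g_j=\frac1{1+\mathrm i\,\ell_j},\qquad j=1,\dots,J.$$
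Here $\ell_j$ is a real affine function, with rational coefficients, of $p$ and the real and imaginary parts of earlier gates. Outputs are real linear functions of the gates. A gate with $\ell_j=0$ supplies constants. Approximating rectifiers by rational functions is a known technique [21]; we need control of derivatives as well.

**Lemma A.4.** *In polynomial time we can construct a network with outputs $\tilde\Psi$ and $\tilde\Xi$ such that, for all $p\in\mathbb R^3$,*
$$\big|\nabla\big(\tau^2+\mu|q|^2-\tilde\Psi\big)\big|\le\mu/20\quad\Longrightarrow\quad|\tilde\Xi(p)-\xi|\le\varepsilon_1/2.$$

*Proof.* One gate gives both $1/(1+x^2)$ and $x/(1+x^2)$. Let $A\ge1$. On $[-A,A]$, the function $K^2\big(1-1/(1+x^2/K^2)\big)$ approximates $x^2$ in $C^1$ with error $O(A^4/K^2)$. This also gives approximate products.

The $j$-fold iterate of $x\mapsto2x/(1+x^2)$, started at $x/(2A)$, is
$$S_j(x)=\tanh\big(2^j\operatorname{artanh}(x/(2A))\big).$$
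With $\lambda=2^j/A\ge1$ and $|x|\le A$, we have
$$|S_j(x)-\operatorname{sign}x|\le2\exp(-\lambda|x|),\qquad|S_j'(x)|\le3\lambda\exp(-\lambda|x|).$$
So $x^2(1+S_j(x))/2$ approximates $x_+^2$ in $C^1$ with error $O(1/\lambda)$. Thus a network of description length $\mathrm{poly}(\log A,\log(1/\varepsilon))$ approximates $x_+^2$ to $C^1$ error $\varepsilon$ on $[-A,A]$.

Now consider a tame circuit on a cube of side $2^{\mathrm{poly}}$. The derivative of $x_+^2$ is 2-Lipschitz. By induction over the gates, all gate values, their gradients, and the Lipschitz constants of their gradients are at most $2^{\mathrm{poly}}$. Each gate amplifies a $C^1$ error below 1 by at most $2^{\mathrm{poly}}$. Replacing the gates one at a time, we can approximate the circuit on the cube to any prescribed $C^1$ accuracy $2^{-\mathrm{poly}}$.

It remains to control points outside the cube. Take $R_2=2^{\mathrm{poly}}\ge1+\sup|\nabla\Psi|$, and let $\Omega$ be the ball of radius $(R_2+1)/\mu$ about the origin. As a first layer, apply $x\mapsto x/(1+x^2/K^2)$ to each coordinate. This map is 1-Lipschitz, has range in $[-K,K]$, and is $2^{\mathrm{poly}}/K^2$-close to the identity in $C^1$ on $\Omega$.

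Choose $K=2^{\mathrm{poly}}$ large, and then approximate $\Psi$ and $\Xi$ on $[-K,K]^3$. The composite network can be made to satisfy $|\nabla\tilde\Psi|\le R_2$ on all of $\mathbb R^3$, and
$$|\nabla\tilde\Psi-\nabla\Psi|\le\mu/20,\qquad|\tilde\Xi-\Xi|\le\varepsilon_1/2\qquad\text{on }\Omega.$$
A point satisfying the hypothesis of the lemma has $2\mu|p|\le R_2+1$, so it lies in $\Omega$. Lemmas A.2 and A.3 then give $\Xi(p)=\xi$. ∎

### A.5 The quartic polynomial

*Proof of Lemma 5.1.* Treat the gates as free variables, so that $w=(p,g_1,\dots,g_J)\in\mathbb R^3\times\mathbb C^J\cong\mathbb R^{d'}$. Let $\ell_0(g)$ and $\Lambda w$ be the linear outputs that give $\tilde\Psi$ and $\tilde\Xi$. Let the integer $A\ge1$ bound the norms of the linear parts of $\ell_0,\dots,\ell_J$. Define
$$e_j=(1+\mathrm i\ell_j)g_j-1,\qquad K_j=K(12AJ)^{J-j},$$
where $K\ge2A$ is chosen below, and set
$$P(w)=\tau^2+\mu|q|^2-\ell_0(g)+\sum_{j=1}^JK_j\big(|e_j|^2-1\big).$$
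Then $P$ has degree at most 4 and $P(0)=0$. Its gradient in $g_j$, written as a complex number, is $2K_j(1-\mathrm i\ell_j)e_j+U_j$, where
$$|U_j|\le A+2A\sum_{k>j}K_k|e_k||g_k|. \tag{15}$$

*Property 1.* Suppose $|\nabla P+\lambda w|\le1$ with $\lambda\ge0$. We show by downward induction that $|g_j|\le2$ and $|e_j|\le3$. If this holds for all $k>j$, then (15) gives $1+|U_j|\le2K_j$. The component of $\nabla P+\lambda w$ in $g_j$ therefore gives
$$\Big|\big(2K_j(1+\ell_j^2)+\lambda\big)g_j-2K_j(1-\mathrm i\ell_j)\Big|\le2K_j.$$
Hence $|(1+\mathrm i\ell_j)g_j|\le2$, which completes the induction. The component in $p$ then gives $2\mu|p|\le1+12A\sum_jK_j$. This yields $R$.

*Property 2.* Suppose $|\nabla P|\le\varepsilon_2\le1$. By the previous paragraph, $|g_k|\le2$ for all $k$. Since now $\lambda=0$, (15) gives
$$K_j|e_j|\le A+2A\sum_{k>j}K_k|e_k|.$$
Consequently $|e_j|\le A(1+2A)^J/K$ for every $j$.

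Use $(p,e)$ as coordinates, through the recursion $g_j=(1+e_j)/(1+\mathrm i\ell_j)$. The function $1/(1+\mathrm ix)$ and its first two derivatives are bounded on $\mathbb R$. So on $\max_j|e_j|\le1$, the map $g(p,e)$ has first and second derivatives bounded by $2^{\mathrm{poly}}$, uniformly in $p$ and independently of $K$.

The penalty is constant when $e$ is fixed. By the chain rule,
$$\big|\nabla_p\big(\tau^2+\mu|q|^2-\ell_0(g(p,e))\big)\big|\le2^{\mathrm{poly}}\varepsilon_2.$$
Replacing $e$ by 0 changes this gradient, and also $\Lambda w$, by at most $2^{\mathrm{poly}}/K$.

Choose $K=2^{\mathrm{poly}}$ large enough and $\varepsilon_2=2^{-\mathrm{poly}}$ small enough. Then $p$ satisfies the hypothesis of Lemma A.4, and $|\Lambda w-\tilde\Xi(p)|\le\varepsilon_1/2$. Thus $|\Lambda w-\xi|\le\varepsilon_1$. ∎

## B Proof of Lemma 4.3

Set $t=1$. We have
$$H'(x)=20x\big(10x^2-(2+3x)s(x)\big),\qquad s(x)=5x^2+5x^3+O(x^6).$$
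This gives the expansion at 0.

At a nonzero root of $H'$ we must have $s(x)=10x^2/(2+3x)$. Substituting into $s^3+s=5x^2(1+x)$ gives $200x^3=(2+3x)^2(5+3x)$, that is,
$$(x-1)(173x^2+92x+20)=0.$$
The quadratic factor has no real root. So the only critical points of $h(1,\cdot,\cdot)$ are $(0,0)$, with value 6, and $(1,2)$, with value 0. The Hessian at $(1,2)$ is $\left(\begin{smallmatrix}280&-100\\-100&52\end{smallmatrix}\right)$, which is positive definite. In particular $H''(1)>0$.

The quartic part $50x^4-20sx^3+s^4$ is positive definite, since its minimum at $x=1$ is $50-15\cdot5^{1/3}>0$. So $h(1,\cdot,\cdot)$ is coercive, and hence nonnegative with $(1,2)$ as its only zero. Also $xH'(x)=x\partial_xh+s\partial_sh$, evaluated at $s=s(x)$, tends to $+\infty$ as $|x|\to\infty$. The function $xH'(x)$ has a zero of order 5 at 0, a simple zero at 1, and no other zeros. This proves (4).

As a ternary form, $h$ is positive off the line $a=b=0$, and its zero on that line is nondegenerate in the transverse directions. By compactness of the sphere,
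$$h-2c(a^2+b^2)(a^2+b^2+x^2)\ge0$$
for some rational $c>0$. Hilbert's theorem [17] states that every nonnegative ternary quartic form is a sum of squares of real quadratic forms. Here those forms vanish on $a=b=0$, so they lie in the span of $a^2,ab,b^2,ax,bx$.

Adding back $c(a^2+b^2)(a^2+b^2+x^2)$ makes the Gram matrix in this basis positive definite. The positive definite Gram matrices of the resulting form are then a nonempty open subset of a rational affine space, so one of them is rational. Its $LDL^\top$ factorization gives the required sum of squares. ∎
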